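# Fictitious play can take exponential time in zero-sum networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the speed of discrete-time fictitious play in a zero-sum network depends on the number of players. Payoffs are normalized so that no player's choice affects her payoff by more than one. We construct networks of $n$ players with at most $m$ strategies each in which, from a suitable initial profile, best responses are unique and the largest regret exceeds an absolute constant for $m^{\Omega(n)}$ stages. The network is a path if $m\ge17$, and a bounded-degree network of two-by-two games otherwise. In continuous time, the same accuracy is reached by time $O(n)$. A matching upper bound shows that the worst-case regret per player after $t\ge m$ stages, taken over networks of all sizes, is of exact order $\log m/\log t$. The results extend to alternating updating on bipartite networks and to two-person zero-sum games of incomplete information, where the lower bounds assume $m\ge17$.

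*JEL classification:* C72, D83, D85

*Keywords:* Fictitious play; Networks; Zero-sum games; Rate of convergence; Lower bounds

## 1. Introduction

Under fictitious play (Brown, 1951), each player repeatedly chooses a best response to the frequencies with which her opponents have used their strategies so far. In two-person zero-sum games, these frequencies approach the set of equilibria both in discrete time (Robinson, 1951) and in continuous time (Harris, 1998). The continuous-time process is easier to analyze, and it is commonly taken as a guide to the discrete-time process. For applications with many players, it matters whether this guide remains reliable as the game grows.

Ewerhart and Valkanova (2020) extended both convergence results to zero-sum networks. In continuous time, they found that the sum of the players' regrets declines like $1/\tau$ in a network of any size. Normalize payoffs so that no player's choice affects her payoff by more than one. Then the regret per player is at most $1/\tau$, and an $\varepsilon$-equilibrium of an $n$-player network is reached by time $n/\varepsilon$. Their discrete-time result comes without a rate. They point out that the two-person bound of Shapiro (1958) has no direct extension, and they raise the possibility that larger networks need longer to reach an approximate equilibrium.

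The present paper determines how much of the continuous-time guarantee survives in discrete time. Our main result is a lower bound. For $m\ge17$, we construct a normalized path of bilateral zero-sum games with $n$ players and at most $m$ strategies each. From a suitable initial profile, some player has a regret above an absolute constant at each of the first $m^{n/12}$ stages (Proposition 1). Best responses are unique at all of these stages, so no tie-breaking rule can help. A bound exponential in $n$ holds also for two-by-two games on a graph of bounded degree (Proposition 2). The bound for paths remains valid if neighbors update in alternation (Proposition 3).

These bounds are optimal up to the constant in the exponent, as we show by an upper bound for arbitrary zero-sum networks (Proposition 4). The resulting worst-case picture for normalized networks is as follows.

| | Continuous time | Discrete time |
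|---|---|---|
| Time to an $\varepsilon$-equilibrium, for fixed small $\varepsilon$ | $O(n)$ | $m^{\Theta(n)}$ |
| Regret per player at time $t\ge m$, over all $n$ | $O(1/t)$ | $\Theta(\log m/\log t)$ |

Thus, a rate that holds regardless of the size of the network exists also in discrete time, but it is only logarithmic.

The construction turns the network into a counter. A player at one end changes her strategy at every stage, and thereby produces regret at a constant rate. Ordinarily, the accumulated regret would slow her down. Here it is handed on, without loss, along a chain of pairs of players, each pair moving more slowly than the previous one by a fixed factor. Every additional pair multiplies the duration of the process by that factor, while payoffs stay bounded.

*Related literature.* The closest lower bounds concern two-person zero-sum games. Daskalakis and Pan (2014) obtained the rate $t^{-1/m}$ under adversarial tie-breaking. Wang (2025) obtained $t^{-1/3}$ without ties. Abernethy et al. (2026) obtained $t^{-1/k}$ without ties for every $k\ge2$, using $(k+1)^2-5$ strategies per player. These are asymptotic statements about a fixed game, with constants that depend on the game. They do not say how long a given level of regret can persist. Brandt et al. (2013) showed that exponentially many stages may pass before an equilibrium strategy is first used, which is a different criterion. To our knowledge, no earlier example keeps regret above a constant for exponentially many stages in a normalized zero-sum game or network. We borrow two devices from Wang (2025) and Abernethy et al. (2026): pairs of players who move in lockstep, and an opening strategy that is used once to set initial scores.

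For potential games, exponential and doubly exponential lower bounds are due to Panageas et al. (2023) and Anagnostides et al. (2026). In zero-sum networks, no-regret learning and smoothed best responses admit polynomial guarantees (Cai and Daskalakis, 2011; Faizal et al., 2024). Our results show that fictitious play does not share those guarantees.

Section 2 introduces the set-up. Section 3 presents the construction for paths, and Section 4 gives two variants. Section 5 shows that the bounds are tight. Section 6 concludes. An Appendix recalls a maximal inequality.

## 2. Preliminaries

### 2.1. Zero-sum networks

Players $i=1,\dots,n$ are the nodes of an undirected graph. Player $i$ has a set of neighbors $N(i)$, a finite strategy set $X_i$, and the payoff function
$$u_i(x)=\sum_{j\in N(i)}u_{ij}(x_i,x_j).$$
The game is a *zero-sum network* if $\sum_iu_i\equiv0$. It is *pairwise zero-sum* if $u_{ij}(x_i,x_j)+u_{ji}(x_j,x_i)\equiv0$ on every edge. In that case, we describe a bilateral game by saying what one player pays to the other.

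Player $i$'s *stake* $\lambda_i$ is the maximum of $u_i(a,x_{-i})-u_i(b,x_{-i})$ over all $a,b\in X_i$ and all $x_{-i}$. The network is *normalized* if $\lambda_i\le1$ for all $i$.

At a profile $\mu$ of mixed strategies, player $i$'s *regret* is
$$r_i(\mu)=\max_{a\in X_i}u_i(a,\mu_{-i})-u_i(\mu)\in[0,\lambda_i].$$
The profile is an *$\varepsilon$-equilibrium* if no regret exceeds $\varepsilon$. The total regret $\mathcal L(\mu)=\sum_ir_i(\mu)$ is the Lyapunov function used by Ewerhart and Valkanova (2020). In a zero-sum network, it equals $\sum_i\max_au_i(a,\mu_{-i})$.

### 2.2. Discrete-time fictitious play

Given pure profiles $y(0),y(1),\dots$, let $\alpha_i(t)$ be the empirical distribution of $y_i(0),\dots,y_i(t-1)$.

**Definition 1 (DTFP).** *A discrete-time fictitious play is a sequence of pure profiles such that $y_i(t)$ is a best response to $\alpha_{-i}(t)$ for all $i$ and all $t\ge1$.*

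The initial profile $y(0)$ is arbitrary. This is Definition 3 of Ewerhart and Valkanova (2020), with optimization starting at stage one.

For $t\ge0$, define the *score* and the *deficit* of a strategy $a\in X_i$ by
$$U_i(a,t)=\sum_{s=0}^{t-1}u_i(a,y_{-i}(s)),\qquad g_i(a,t)=\max_{b\in X_i}U_i(b,t)-U_i(a,t).$$
Because interactions are bilateral, $U_i(a,t)=t\,u_i(a,\alpha_{-i}(t))$ for $t\ge1$. Hence, the best responses at stage $t$ are the strategies with zero deficit, and
$$r_i(\alpha(t))=\frac1{t^2}\sum_{s=0}^{t-1}g_i(y_i(s),t).\tag{1}$$

## 3. Slow convergence on a path

The main result is the following.

**Proposition 1.** *Let $m\ge17$ and $n\ge3$. There are a normalized pairwise zero-sum network on a path of $n$ players with at most $m$ strategies each, and an initial profile, such that at every stage $1\le t\le m^{n/12}$ of DTFP, all best responses are unique and*
$$\max_i r_i(\alpha(t))>\frac1{3200}.$$

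We first prescribe how the players should move, and then find payoffs that make those moves optimal. Throughout, $q\ge2$ and $K\ge1$ are integers, and $M=q^2$.

### 3.1. The schedule

There are $4q^2$ *states* $a\in\{0,\dots,4q^2-1\}$. A state is *idle* if $a<3q$, *transient* if $3q\le a<3q^2$, and *cyclic* if $a\ge3q^2$. For integers $j\ge0$, let
$$\sigma(j)=\begin{cases}j&\text{if }j<3q^2,\\ 3q^2+(j\bmod M)&\text{otherwise.}\end{cases}$$
Thus, $\sigma$ visits all states in increasing order and then keeps running through the $M$ cyclic states.

There are $K$ *levels* $k=0,\dots,K-1$. When an integer-valued *clock* shows $z\ge0$, level $k$ is in state
$$x_k(z)=\sigma(\lfloor z/q^k\rfloor).$$
At level $k$, we call the closed interval $[jq^k,(j+1)q^k]$ a *slot* of the state $\sigma(j)$. Put $z_k=3q^{k+1}$. Then level $k$ is idle for $z<z_k$, transient for $z_k\le z<z_{k+1}$, and cyclic afterwards.

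Stage $t\ge1$ of the game will correspond to the clock value
$$z(t)=z_0+t-1.$$
We consider the stages $t\le T=q^{K+1}$, at which $z(t)<z_K$.

Adjacent levels share one digit. Let $\operatorname{lo}(a)=a\bmod q$ if $a$ is not idle, and let $\operatorname{hi}(a)=\lfloor a/q\rfloor\bmod q$ if $a$ is cyclic. In the remaining cases, these functions take a blank value $*$. Then
$$\operatorname{hi}(x_k(z))=\operatorname{lo}(x_{k+1}(z)).\tag{2}$$
Indeed, both sides are blank if $z<z_{k+1}$, and both equal $\lfloor z/q^{k+1}\rfloor\bmod q$ otherwise. Moreover, $\operatorname{lo}(x_0(z))=z\bmod q$ for $z\ge z_0$.

Write $\theta=1-1/q$. For $d,e\in\{*,0,\dots,q-1\}$, let $\psi(d,e)=-1/q$ if $d$ and $e$ are distinct and neither is blank, and let $\psi(d,e)=\theta$ otherwise. Define the symmetric matrices
$$\Psi_{\rm lo}(a,b)=\psi(\operatorname{lo}(a),\operatorname{lo}(b)),\qquad\Psi_{\rm hi}(a,b)=\psi(\operatorname{hi}(a),\operatorname{hi}(b)).$$
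Both have diagonal entries $\theta$. When restricted to the cyclic states, both have zero row sums.

### 3.2. Incentives within a level

The first lemma provides bounded losses under which the schedule is weakly optimal, starting from zero scores.

**Lemma 1.** *There is a matrix $D$ with entries in $[-1,1]$ and $D+D^{\top}=\Psi_{\rm hi}-\Psi_{\rm lo}$ such that the sums*
$$\Gamma_k(a,z)=\sum_{z'=0}^{z-1}D(a,x_k(z'))$$
*have the following properties.*

*(i) $\Gamma_k(a,z)\ge0$, with equality if $z\le z_k$ or if $z$ lies in a slot of $a$.*

*(ii) If $a$ is transient, then $\Gamma_k(a,z)\ge\frac14\big(z-(a+1)q^k\big)$.*

**Proof.** Let $S=\Psi_{\rm hi}-\Psi_{\rm lo}$. Its entries lie in $\{-1,0,1\}$, and $S(a,b)=0$ if $a=b$ or if one of the two states is idle. If neither state is idle and at least one is transient, then $S(a,b)$ equals one if $a\not\equiv b\pmod q$, and zero otherwise.

We begin with the cyclic states. On these, define a skew-symmetric matrix $C$ by $C(a,a)=0$ and
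$$C(a,\sigma(a+j))=\operatorname{sgn}(M-2j)\qquad(1\le j\le M-1).$$
For cyclic $a$ and $0\le r\le M-1$, we have
$$\Big|\sum_{j=1}^rS(a,\sigma(a+j))\Big|\le\min\{r,M-1-r\}=\sum_{j=1}^rC(a,\sigma(a+j)).\tag{3}$$
The inequality holds because each term is at most one in absolute value and all $M-1$ terms add up to zero. Let $D=(S+C)/2$ on the cyclic states. By (3), this block has zero row sums, and
$$0\le\sum_{j=1}^rD(a,\sigma(a+j))\le\frac{M-1}2\qquad(0\le r\le M-1).\tag{4}$$

There are $3q(q-1)$ transient states. For cyclic $a$, put
$$\gamma(a)=\frac1{3q(q-1)}\sum_{b>a}D(a,b).$$
By (4), $0\le\gamma(a)\le(q+1)/(6q)\le1/4$. Complete the definition of $D$ as follows.

- If $a$ or $b$ is idle, then $D(a,b)=0$.
- If both are transient, then $D(a,b)=S(a,b)$ for $a<b$, and $D(a,b)=0$ for $a\ge b$.
- If $a$ is cyclic and $b$ is transient, then $D(a,b)=\gamma(a)$ and $D(b,a)=S(a,b)-\gamma(a)$.

All entries lie in $[-1,1]$, the diagonal is zero, and $D+D^\top=S$.

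The function $\Gamma_k(a,\cdot)$ is affine on every slot, and $\Gamma_k(a,jq^k)=q^k\Gamma_0(a,j)$. It therefore suffices to prove (i) and (ii) for $k=0$. Clearly, $\Gamma_0(a,j)=0$ if $a$ is idle or $j\le3q$.

Let $a$ be transient. Then $\Gamma_0(a,j)=0$ for $j\le a+1$. For $j>a$, the entry $D(a,\sigma(j))$ is at least $3/4$ if $j\not\equiv a\pmod q$, and at least $-1/4$ otherwise. At least half of the numbers $a+1,\dots,a+r$ are of the first kind. Hence, $\Gamma_0(a,a+1+r)\ge r/4$.

Finally, let $a$ be cyclic. Between $j=3q$ and $j=3q^2$, the function $\Gamma_0(a,j)$ moves linearly from zero to $\sum_{b>a}D(a,b)\ge0$. From then on, it has period $M$. The value $\Gamma_0(a,a+1)$ is a full row sum of the cyclic block, and thus zero. So is $\Gamma_0(a,a)$, because $D(a,a)=0$. Nonnegativity over a period now follows from (4). □

The second lemma will be used to remove ties. The functions $W_k^+$ are needed only in Section 4.2.

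**Lemma 2.** *There are a skew-symmetric matrix $Q$ and functions $W_k^-$ and $W_k^+$ such that, for all $k<K$, all states $a$, and $0\le z<z_K$,*
$$W_k^\pm(a,z+1)-W_k^\pm(a,z)=Q(a,x_k(z))\pm\tfrac12\Psi_{\rm hi}(a,x_k(z)).$$
*Moreover, $W_k^-(a,z)$ and $W_k^+(a,z+1)$ are both positive if $a=x_k(z)$, and both negative otherwise.*

**Proof.** Let $Q_0(a,b)=-C(a,b)$ if $a$ and $b$ are both cyclic, and $Q_0(a,b)=\operatorname{sgn}(a-b)$ otherwise. Let $F_k(a,\cdot)$ be the function on the nonnegative integers that has increments $Q_0(a,x_k(z))$ and vanishes at $z=aq^k$.

We claim that this integer-valued function is zero on the slots of $a$ and negative elsewhere. If $a$ is not cyclic, the increments are $+1$ before its only slot, $0$ within it, and $-1$ afterwards. If $a$ is cyclic, the function is strictly increasing up to $z_{k+1}$ and periodic from there on. It is affine on every slot, and by (3),
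$$F_k(a,(a+1+r)q^k)=-q^k\min\{r,M-1-r\}\qquad(0\le r\le M-1).$$
Since $M\ge4$, the claim follows.

Next, let $H_k^\pm(a,\cdot)$ have increments $\pm\frac12\Psi_{\rm hi}(a,x_k(z))$, with
$$H_k^-(a,(a+1)q^k)=H_k^+(a,aq^k)=-\theta/4.$$
On a slot of $a$, the slopes are $\pm\theta/2$. If $a$ is cyclic, both functions have period $Mq^k$ from $z_{k+1}$ on. Hence, on every slot of $a$, the function $H_k^-(a,\cdot)$ is negative at the right endpoint and positive at all other integers. Likewise, $H_k^+(a,\cdot)$ is negative at the left endpoint and positive at all other integers.

Choose $\Lambda$ larger than all $|H_k^\pm(a,z)|$ with $k<K$ and $z\le z_K$. Then $Q=\Lambda Q_0$ and $W_k^\pm=\Lambda F_k+H_k^\pm$ have the stated properties. □

The third lemma shows that there is always a level whose past choices look bad in hindsight.

**Lemma 3.** *For $20\le t\le T$, there is a level $k$ with*
$$\sum_{s=1}^{t-1}\Gamma_k\big(x_k(z(s)),z(t)\big)\ge\frac{t^2}{120}.$$

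**Proof.** Consider the stages $s$ with $t/4\le s<t/2$. There are at least $t/5$ of them. At each, exactly one level $k=k(s)$ is transient. We have $q^k\le s/3$. For $k=0$, this holds because $s\ge5$. For $k\ge1$, it follows from $s>z_k-z_0=3q(q^k-1)\ge3q^k$.

The slot of $x_k(z(s))$ therefore ends no later than $z(s)+s/3$. By Lemma 1(ii),
$$\Gamma_k\big(x_k(z(s)),z(t)\big)\ge\frac14\Big(t-\frac{4s}3\Big)\ge\frac t{12}.$$
The clock values $z(s)$ under consideration differ by a factor of less than $2\le q$. So $k(s)$ takes at most two values, and one of them occurs at least $t/10$ times. All other terms of the sum are nonnegative by Lemma 1(i). □

We now combine the first two lemmas. For a small $\delta>0$, let $f_k=1+k\delta$ and
$$B_k=-f_kD+\delta\big(Q-\tfrac12\Psi_{\rm hi}\big),\qquad V_k=-f_k\Gamma_k+\delta W_k^-.$$
Then $V_k(a,\cdot)$ has increments $B_k(a,x_k(z))$, and
$$B_k+B_k^\top=f_k\Psi_{\rm lo}-f_{k+1}\Psi_{\rm hi}.\tag{5}$$
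For $z<z_K$,
$$V_k(a,z)>0\ \text{ if }a=x_k(z),\qquad V_k(a,z)<-\Gamma_k(a,z)\le0\ \text{ otherwise.}\tag{6}$$
The initial values $V_k(a,z_0)=\delta W_k^-(a,z_0)$ tend to zero with $\delta$.

The counter will be driven by a *source*. For $d\in\{0,\dots,q-1\}$, let
$$V_{\rm src}(d,z)=\frac1q\Big(\frac12-\big((d-z)\bmod q\big)\Big)\in\Big(-1,\frac14\Big].$$
This function has increments $-\psi(d,z\bmod q)$. It is positive if $d=z\bmod q$, and negative otherwise.

### 3.3. The network

**Proof of Proposition 1.** The proof has three parts.

*(i) Payoffs.* Each level $k$ is represented by two players, $k'$ and $k''$. The path is
$$\text{source}-0'-0''-1'-1''-\cdots-(K-1)'-(K-1)''.$$
The source chooses a digit, and all other players choose a state. In addition, everybody has an opening strategy $\circ$. Write $V_i=V_{\rm src}$ for the source, and $V_i=V_k$ for $i\in\{k',k''\}$.

If neither of two neighbors uses $\circ$, payments are as follows.

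| Payer and her strategy | Recipient and her strategy | Amount |
|---|---|---|
| source, $d$ | $0'$, $a$ | $\psi(d,\operatorname{lo}(a))$ |
| $k''$, $b$ | $k'$, $a$ | $B_k(a,b)-f_k\Psi_{\rm lo}(a,b)$ |
| $k''$, $b$ | $(k+1)'$, $a$ | $f_{k+1}\psi(\operatorname{hi}(b),\operatorname{lo}(a))$ |

If player $i$ uses $a\ne\circ$ and a neighbor uses $\circ$, that neighbor pays her $(1+V_i(a,z_0))/|N(i)|$. If both use $\circ$, nothing is paid.

Fix $\delta$ so small that all the numbers $1+V_i(a,z_0)$ are positive and all payments lie in $[-2,2]$. This is possible because $|D|\le1$ and $|\psi|\le\theta<1$. All stakes are then at most $8$.

*(ii) Play.* Let everybody choose $\circ$ at stage $0$. We claim that, at any stage $1\le t\le T$, the unique best response is $z(t)\bmod q$ for the source and $x_k(z(t))$ for $k'$ and $k''$.

Suppose that a player's neighbors follow this schedule at a clock value $z\in[z_0,z_K)$, and write $x=x_k(z)$. The source earns $-\psi(d,z\bmod q)$ from digit $d$. By (2), player $k'$ earns from state $a$
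$$f_k\Psi_{\rm lo}(a,x)+B_k(a,x)-f_k\Psi_{\rm lo}(a,x)=B_k(a,x).$$
By (2) and (5), player $k''$ earns from state $b$
$$-B_k(x,b)+f_k\Psi_{\rm lo}(x,b)-f_{k+1}\Psi_{\rm hi}(x,b)=B_k(b,x).\tag{7}$$
For the last player of the path, the third term on the left is absent. But $\operatorname{hi}(x_{K-1}(z))$ is blank, so this merely raises her payoff from every state by the same amount $f_K\theta$.

Thus, if the schedule has been followed before stage $t$, then
$$U_i(a,t)=1+V_i(a,z(t))\qquad(a\ne\circ),$$
with $(t-1)f_K\theta$ added for the last player. Moreover, $U_i(\circ,t)\le0$. By (6) and the signs of $V_{\rm src}$, the scheduled strategy is the unique best response. The claim follows by induction.

*(iii) Regret.* For $20\le t\le T$, take the level $k$ from Lemma 3. By (6) and Lemma 1(i), $g_{k''}(a,t)\ge\Gamma_k(a,z(t))$ for every state $a$. So (1) yields $r_{k''}(\alpha(t))\ge1/120$. For $t<20$, every player has $g_i(\circ,t)>1$, and (1) yields $r_i(\alpha(t))>1/400$. Dividing all payoffs by $8$ normalizes the network, leaves play unchanged, and gives the bound $1/3200$.

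Finally, let $q=\lfloor\sqrt{m-1}/2\rfloor\ge2$ and $K=\lfloor(n-1)/2\rfloor$. If $n$ is even, append a player with a single strategy by an edge without payments. We have $4q^2+1\le m\le4(q+1)^2\le q^6$ and $K+1\ge n/2$. Hence, $T\ge m^{n/12}$. □

To see the intuition, consider the cumulative regret $t\mathcal L(\alpha(t))$. In continuous time, it is constant (Ewerhart and Valkanova, 2020, Cor. 1). In discrete time, it grows whenever a strategy is overtaken during the stage in which it is played. The source suffers this at every stage, because her neighbor always matches her digit. By (5), each level passes on to its slower neighbor what it receives from its faster neighbor, together with a tiny contribution of its own. The regret finally shows up at the levels that have most recently gone through their transient states.

## 4. Variants of the construction

### 4.1. Two-by-two games

Two strategies per player suffice if the path is replaced by a graph of bounded degree. The idea is to assign one player to each state.

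**Proposition 2.** *Let $n\ge20$. There are a normalized $n$-player network of two-by-two zero-sum games with maximum degree at most $48$, and an initial profile, such that at every stage $1\le t\le2^{n/20}$ of DTFP, all best responses are unique and $\max_ir_i(\alpha(t))>10^{-5}$.*

**Proof.** Let $q=2$ and $K=\lfloor(n-3)/17\rfloor$, so that $T\ge2^{n/20}$. Level $k$ is represented by a group of $16$ *members* $(k,a)$, one for each state. The source is represented by a group of two members $(\mathrm{src},d)$. Each group has, in addition, a *starter* who is linked to its members. These $17K+3$ players choose from $\{0,1\}$. Any remaining players are isolated and have a single strategy.

Two linked members $i$ and $j$ exchange a payment only if both choose $1$. In that case, $i$ receives $J(i,j)=-J(j,i)$. The links and amounts are given by
$$\begin{aligned}J((k,a),(k,b))&=\tfrac12\big(B_k(a,b)-B_k(b,a)\big)\qquad(a\ne b),\\ J((k+1,a),(k,b))&=\tfrac12f_{k+1}\psi(\operatorname{lo}(a),\operatorname{hi}(b)),\\ J((0,a),(\mathrm{src},d))&=\tfrac12\psi(\operatorname{lo}(a),d).\end{aligned}$$

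Let $V_i=V_k(a,\cdot)$ for $i=(k,a)$, and $V_i=\frac12V_{\rm src}(d,\cdot)$ for $i=(\mathrm{src},d)$. A starter who chooses $1$ pays $1+V_i(z_0)y_i$ to each member $i$ of her group, where $y_i$ is that member's choice. A starter who chooses $0$ pays nothing, except that the starter of level $K-1$ then receives $\frac12f_K\theta y_i$ from each member.

Degrees are at most $15+16+16+1=48$. As $\delta\to0$, the limit of a member's stake is at most $15+32/4+1/4$, and that of a starter's stake is at most $20$. So for small $\delta$, all stakes are below $24$. Also, every starter then gains more than one by choosing $0$ rather than $1$, whatever the others do.

At stage $0$, the starters choose $1$ and the members choose $0$. The schedule for stage $t\ge1$ is that precisely the members $(k,x_k(z(t)))$ and $(\mathrm{src},z(t)\bmod2)$ choose $1$.

Member $i$'s advantage of $1$ over $0$ is $V_i(z_0)$ at stage $0$. Against the schedule, with $x=x_k(z)$, the advantage of $(k,a)$ is
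$$\tfrac12\big(B_k(a,x)-B_k(x,a)\big)+\tfrac12f_k\Psi_{\rm lo}(a,x)-\tfrac12f_{k+1}\Psi_{\rm hi}(a,x)=B_k(a,x),$$
by (2) and (5). At level $K-1$, the last term on the left is the payment to the starter. The advantage of $(\mathrm{src},d)$ is $-\frac12\psi(d,z\bmod2)$. By induction,
$$U_i(1,t)-U_i(0,t)=V_i(z(t))\qquad(1\le t\le T),$$
and the schedule consists of unique best responses.

By (6), $g_{(k,a)}(1,t)\ge\Gamma_k(a,z(t))$. For $t\ge20$, Lemma 3 and (1) show that the regrets of the $16$ members of some level add up to at least $1/120$. For $t<20$, every starter has a regret above $1/400$. After dividing payoffs by $24$, some regret is at least $1/(24\cdot16\cdot120)>10^{-5}$. □

### 4.2. Alternating updating

In Brown's original formulation, the two sides move in turn (see Berger, 2007). On a bipartite graph, call the two classes of players *first movers* and *second movers*.

**Definition 2.** *An alternating fictitious play is a sequence of pure profiles such that, for all $t\ge1$, the strategy $y_i(t)$ is a best response to $\alpha_{-i}(t)$ if $i$ is a first mover, and to $\alpha_{-i}(t+1)$ if $i$ is a second mover.*

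**Proposition 3.** *Proposition 1 holds also for alternating fictitious play.*

**Proof.** Use the path of Section 3.3, and let the players $k'$ be second movers. In the table of payments, replace every $f_k$ by $1$, and replace $B_k$ by
$$B'=-D+\delta\big(Q+\tfrac12\Psi_{\rm hi}\big).$$
For the opening payments, use $V_{k'}=-\Gamma_k+\delta W_k^+$ and $V_{k''}=-\Gamma_k+\delta W_k^-$.

Against the schedule, player $k'$ earns $B'(a,x)$ from state $a$. In place of (7), player $k''$ earns
$$-B'(x,b)+\Psi_{\rm lo}(x,b)-\Psi_{\rm hi}(x,b)=-D(b,x)+\delta\big(Q(b,x)-\tfrac12\Psi_{\rm hi}(b,x)\big),$$
again up to a constant for the last player. These are the increments of $V_{k'}$ and $V_{k''}$. Scores are therefore given by the same formula as before.

At stage $t$, the first movers have unique best responses for the same reason as in Section 3.3. Player $k'$ maximizes $V_{k'}(a,z(t)+1)$. By Lemmas 1(i) and 2, this is positive for $a=x_k(z(t))$ and negative otherwise. Hence, the schedule is followed. Part (iii) of the proof of Proposition 1 applies to the players $k''$ without change. □

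## 5. Tightness of the bounds

The counter uses a bounded number of players to bridge a ratio of time scales that is polynomial in $m$. The next result shows that no network is substantially more efficient.

**Proposition 4.** *In any zero-sum network, every DTFP satisfies*
$$\mathcal L(\alpha(t))\le\frac1{\ln(t+1)}\sum_{i=1}^n\lambda_i\big(2+\ln|X_i|\big)\qquad(t\ge1).$$
*On a bipartite graph, the same holds for every alternating fictitious play.*

**Proof.** Let $E(t)=\sum_i\max_aU_i(a,t)=t\mathcal L(\alpha(t))$ for $t\ge1$, and $E(t)=0$ for $t\le0$. We use two facts about deficits. First, $g_i(a,\cdot)$ changes by at most $\lambda_i$ per stage. Second, if $a=y_i(s)$, then $g_i(a,s)=0$ or $g_i(a,s+1)=0$. This includes $s=0$, where all deficits vanish.

For $0\le s<v$, let $\mu_i$ be the empirical distribution of $y_i(s),\dots,y_i(v-1)$. Since the game is a zero-sum network,
$$\sum_i\sum_a\mu_i(a)\big(U_i(a,v)-U_i(a,s)\big)=(v-s)\sum_iu_i(\mu)=0.$$
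Consequently,
$$E(v)-E(s)=\sum_i\sum_a\mu_i(a)\big(g_i(a,v)-g_i(a,s)\big).\tag{8}$$
In particular, $E(v)-E(s)\le(v-s)\sum_i\lambda_i$.

For $\ell\ge1$, let $\varphi_i(a,v,\ell)$ be the relative frequency with which $i$ uses $a$ in the stages $\max\{0,v-\ell\},\dots,v-1$. Let $\varphi_i^*(a,v)$ be its maximum over $\ell$. By (8),
$$E(v)-E(v-\ell)\le\sum_i\sum_a\varphi_i(a,v,\ell)\,g_i(a,v).$$
By the two facts above, a term on the right can be positive only if $0<g_i(a,v)\le\lambda_i\ell$. For any $w>0$, the weights $1/(\ell(\ell+1))$ add up to at most $1/w$ over the integers $\ell\ge w$. Applying this with $w=g_i(a,v)/\lambda_i$, we obtain
$$\sum_{\ell=1}^\infty\frac{E(v)-E(v-\ell)}{\ell(\ell+1)}\le\sum_i\lambda_i\sum_a\varphi_i^*(a,v).\tag{9}$$

Now sum (9) over $v=1,\dots,t$. The left-hand side becomes
$$\sum_{\ell=1}^\infty\frac1{\ell(\ell+1)}\sum_{s=t-\ell+1}^tE(s)=\sum_{s=1}^t\frac{E(s)}{t-s+1}\ge E(t)\ln(t+1)-t\sum_i\lambda_i,$$
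where we used $E(s)\ge E(t)-(t-s)\sum_i\lambda_i$. For the right-hand side, let $p_a$ be the probability of $a$ under $\alpha_i(t)$. Lemma A.1 in the Appendix gives
$$\sum_a\sum_{v=1}^t\varphi_i^*(a,v)\le t\sum_{a:\,p_a>0}p_a\Big(1+\ln\frac1{p_a}\Big)\le t\big(1+\ln|X_i|\big).$$
Combining the two estimates and dividing by $t\ln(t+1)$ proves the claim. □

In a normalized network with at most $m\ge2$ strategies per player, we have $2+\ln|X_i|\le4\ln m$. Hence,
$$\frac{\mathcal L(\alpha(t))}n\le\frac{4\ln m}{\ln(t+1)}.\tag{10}$$
This yields the two entries of the table in the Introduction.

**Corollary 1.** *Let $m\ge2$, $n\ge20$, and $0<\varepsilon\le10^{-5}$. Consider all DTFPs in normalized zero-sum networks of $n$ players with at most $m$ strategies each. In the worst case, the first stage at which $\alpha(t)$ is an $\varepsilon$-equilibrium lies between $m^{n/80}$ and $m^{4n/\varepsilon}$.*

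**Proof.** The lower bound follows from Proposition 1 if $m\ge17$, and from Proposition 2 if $m\le16$. For the upper bound, apply (10) at $t=\lfloor m^{4n/\varepsilon}\rfloor$. □

**Corollary 2.** *Let $\rho(m,t)$ be the supremum of $\mathcal L(\alpha(t))/n$ over all DTFPs in normalized zero-sum networks with any number $n$ of players and at most $m$ strategies each. For all $m,t\ge2$,*
$$10^{-7}\min\Big\{1,\frac{\ln m}{\ln t}\Big\}\le\rho(m,t)\le4\min\Big\{1,\frac{\ln m}{\ln t}\Big\}.$$
*For $m\ge17$, the same bounds hold for alternating fictitious play on bipartite graphs.*

**Proof.** The upper bound follows from (10) and $r_i\le1$. For the lower bound, let $n=\lceil80\max\{1,\ln t/\ln m\}\rceil$. Then $t\le m^{n/80}$, so Proposition 1, 2, or 3 provides a network with $\mathcal L(\alpha(t))>10^{-5}$. It remains to divide by $n\le81\max\{1,\ln t/\ln m\}$. □

Thus, for small $\varepsilon$, it takes $m^{\Theta(1/\varepsilon)}$ stages to guarantee a regret per player of at most $\varepsilon$ in networks of all sizes. Disjoint copies of our examples show that the worst case occurs in arbitrarily large populations.

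The last result concerns games with only two players. Consider a two-person zero-sum game of incomplete information with a common prior, finitely many types of positive probability, and payoffs in $[-1,1]$. A pure strategy assigns an action to each type. The *duality gap* is the sum of the two players' ex ante regrets.

**Corollary 3.** *If every type has at most $m$ actions, then the duality gap of DTFP at stage $t$ is at most $4(2+\ln m)/\ln(t+1)$. Conversely, for $m\ge17$ and $n\ge3$, there are such a game with $n$ types in total and an initial profile for which, at all stages $1\le t\le m^{n/12}$, best responses are unique and the duality gap exceeds $1/(3200n)$.*

**Proof.** As in Howson and Rosenthal (1974), regard the types as the players of a bipartite network. The bilateral game between two types is their zero-sum game, multiplied by the prior probability of that pair. A strategy is a best response if and only if it prescribes a best response for every type. So the two games have the same DTFPs, and the duality gap equals $\mathcal L$.

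The stake of a type is at most twice its probability. Hence, stakes add up to at most $4$, and Proposition 4 gives the upper bound. For the converse, let nature draw one of the $n-1$ edges of the path in Proposition 1 uniformly at random. The first player learns its odd-numbered endpoint, and the second player learns its even-numbered endpoint. They then play the game on that edge, whose payoffs lie in $[-\frac14,\frac14]$. The associated network is the original path with payoffs divided by $n-1$. □

## 6. Concluding remarks

In every fixed zero-sum network, continuous-time and discrete-time fictitious play both approach the set of equilibria. We have shown that their worst-case speeds differ exponentially as the network grows. The difference arises on paths, in networks of two-by-two games, and in the absence of ties.

Our lower bounds concern the worst case over payoffs and initial profiles, and the network depends on the horizon. They make no claim about the asymptotic rate in a fixed network. Since each example rests on finitely many strict inequalities, it survives small perturbations of the bilateral zero-sum games. However, the admissible perturbations may shrink rapidly with $n$, and we do not know whether random perturbations of a fixed size restore a polynomial bound. We also leave open whether two strategies per player suffice on a path. No attempt has been made to optimize the numerical constants.

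## Appendix A. A maximal inequality

The following is a discrete, one-sided form of an inequality of Hardy and Littlewood (1930). The use of a maximal function to control a sum over scales, as in (9), is familiar from the treatment of Marcinkiewicz integrals by Fefferman and Stein (1971). We include the standard proof.

**Lemma A.1.** *Let $F\subseteq\{0,\dots,t-1\}$ be nonempty, and let $p=|F|/t$. For $1\le v\le t$, let $\varphi^*(v)=\max_{1\le\ell\le v}|F\cap[v-\ell,v)|/\ell$. Then*
$$\sum_{v=1}^t\varphi^*(v)\le tp\Big(1+\ln\frac1p\Big).$$

**Proof.** Fix $\beta\in(0,1]$. Take the largest $v$ with $\varphi^*(v)\ge\beta$, if there is one, and select an interval $[v-\ell,v)$ in which $F$ has relative frequency at least $\beta$. Discard the indices $v-\ell+1,\dots,v$, and repeat with the indices up to $v-\ell$. The selected intervals are disjoint, so their total length is at most $|F|/\beta$. Every $v$ with $\varphi^*(v)\ge\beta$ is eventually discarded. There are therefore at most $\min\{t,|F|/\beta\}$ such indices. Integrating this bound over $\beta\in(0,1]$ gives the result. □
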